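# The Optimal Efficiency–Privacy Tradeoff for $n$-Dimensional Randomized Binary Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider estimating a distribution on $n$-bit strings from randomized responses that are $\alpha$-differentially private for inputs differing in at most $k$ bits. Let $\kappa=1/\cosh(\alpha/k)$. Vinterbo (2018) showed that when bits are flipped independently with a common probability, the best variance coefficient is $(1-\kappa)^{-n}$. Optimal mechanisms for ordinary local privacy give order $2^n$. We determine the optimum over all randomizers, which is exponentially smaller than both and depends on $k$ modulo 4. For fixed $\alpha$ and $k$, it is asymptotic to $(1+\kappa)^n/(2-2\kappa)$ when 4 divides $k$, and has order $\sqrt n\,(1+\kappa)^n$ otherwise. In the first case it is attained, leading constant included, by appending two bits to the independently randomized response. For bounded $\alpha$, we also determine the optimum up to a constant factor uniformly in $n$, $k$ and $\alpha$.

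## 1 Introduction

In a randomized response survey, respondents perturb their answers before giving them (Warner 1965). The surveyor can undo the perturbation on average, but needs more respondents to reach a given accuracy. When the target is the joint distribution of $n$ binary answers, this cost is exponential in $n$, and the base of the exponential decides how many questions can be asked.

As an example, suppose that changing up to four answers may change the probability of any response by a factor of at most $e^4$. Flipping each bit independently with probability $1/(1+e)$ meets this requirement, and the variance of the estimate then grows as about $2.84^n$. Now let each respondent also report a noisy count, modulo 4, of the bits she flipped. We will see that the requirement is still met, that the variance grows as about $1.65^n$, and that asymptotically no randomizer does better.

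### 1.1 Contributions in Detail

Vinterbo (2018) studied iterated bisymmetric randomizers, which flip all bits independently with the same probability. For a distribution $\pi$ and $m$ responses, his unbiased estimator has total variance $(c-s)/m$, where $s=\pi^T\pi$. The loss in effective sample size is $L=(c-s)/(1-s)$. His Theorem 4.9 states that within this family, $\alpha$-differential privacy for inputs differing in at most $k$ bits forces
$$c\ge\left(\frac{e^{2\alpha/k}+1}{(e^{\alpha/k}-1)^2}\right)^n=(1-\kappa)^{-n}.$$

We keep the privacy requirement and the loss, and remove the restriction to a family. Let $c^*$ be the smallest achievable $c$. Our contributions are

- a randomizer with $n+2$ output bits and a closed form for $c$ when $4\mid k$ (Theorem 4.1), and one with $2n+1$ output bits for every $k$ (Proposition 4.2),
- matching lower bounds, which give the order of $c^*$ for all $1\le k\le n$ and bounded $\alpha$ (Theorem 4.7a),
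- the exact leading constant of $c^*$ when $4\mid k$ (Theorem 4.7b), and
- explicit constants for the unavoidable factor $\sqrt n$ when $k=1$ (Theorem 4.7c).

Since $1+\kappa<\min\{2,(1-\kappa)^{-1}\}$, the improvement is exponential in $n$ for every fixed $\alpha$ and $k$. As $m\to\infty$, the lower bounds also apply to biased estimators and adaptively chosen randomizers (Proposition 3.1).

## 2 Related Work

The case $k=n$ is ordinary local differential privacy. There, subset selection is asymptotically optimal (Ye and Barg 2017a, 2017b), and Pan (2026) treats unbiased estimation at finite sample sizes. The optimum is $c\sim 2^n\cdot4e^\alpha/(e^\alpha-1)^2$. These mechanisms are valid for every $k$, and together with Vinterbo's they are the closest earlier work.

For $k<n$, the requirement is an instance of metric privacy (Chatzikokolakis et al. 2013). Xiang et al. (2019) give a local frequency estimator for general metrics, whose coefficient here has order $2^n$. Acharya et al. (2019) obtain optimal rates for two other relaxations, block-structured and high-low privacy. Ghazi et al. (2022) study per-attribute privacy with a trusted curator. Amorino and Gloter (2023) prove lower bounds when each attribute must pass through its own channel. We know of no earlier determination of the exponential rate of $c^*$ for fixed $k$.

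Several of our tools are borrowed. Proposition 3.1 adapts the symmetrization and Fisher information arguments of Ye and Barg (2017b), Barnes, Chen, and Özgür (2020), and Pan (2026). Reduction to staircases goes back to Kairouz, Oh, and Viswanath (2014) and Geng and Viswanath (2016). Random parities are used as in Hadamard response (Acharya, Sun, and Zhang 2018). Bun, Nelson, and Stemmer (2017) flatten atypical parts of the randomized response distribution for a different purpose. The flat spectrum of $i^{|x|}$ is familiar from the nega-Hadamard transform (Riera and Parker 2006). The first inequality of Lemma 4.4 is a reverse Hölder inequality of a well-studied type (Milman 2020), proved by standard tensorization.

## 3 Randomizing Mechanisms

### 3.1 Bit Strings and Fourier Coefficients

Let $\mathbb B=\{0,1\}$, let $\oplus$ be exclusive or, and let $|x|$ count the ones in $x$. The unit vector indexed by $x\in\mathbb B^n$ is $\delta_x$, and $i$ is the imaginary unit. For $\alpha>0$ and $1\le k\le n$, put
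$$\epsilon=\frac\alpha k,\qquad t=e^{-\epsilon},\qquad \rho=\frac{1-t}{1+t},\qquad \kappa=\frac{2t}{1+t^2},\qquad G=(1+\rho^2)^n=\frac{2^n}{(1+\kappa)^n}.$$
We will use that $1-\kappa\ge\epsilon^2/(2\cosh\epsilon)$.

For a function $f$ on $\mathbb B^n$, let $\langle f\rangle$ be its uniform average and let $\|f\|^2=\langle f^2\rangle$. For a set $S$ of positions, let $\chi_S(x)=\prod_{j\in S}(-1)^{x_j}$ and $\hat f(S)=\langle f\chi_S\rangle$. Let $Af(x)$ be the average of $f$ over the $n$ neighbors of $x$. The operator $A$ is self-adjoint, and $A\chi_S=a_S\chi_S$ with $a_S=1-2|S|/n$.

The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on an upper bound $\alpha_0$ for $\alpha$. Constants in $O(\cdot)$ may depend on $\alpha$ and $k$.

### 3.2 Randomizers and Decoders

A randomizer $M$ maps $\mathbb B^n$ randomly to an arbitrary output space. It is *$(\alpha,k)$-private* if
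$$P(M(x)\in Q)\le e^\alpha P(M(x')\in Q)$$
for all events $Q$ and all $x,x'$ with $|x\oplus x'|\le k$. The distribution $\pi$ on $\mathbb B^n$ is unrestricted.

A *decoder* is a map $D$ from outputs to $\mathbb R^{2^n}$ with $\operatorname E D(M(x))=\delta_x$ for all $x$. The average $\hat\pi$ of $m$ independent decoded responses is unbiased, and
$$\operatorname{Tr}(\operatorname{cov}(\hat\pi))\le\frac{c-s}{m},\qquad c=\max_x\operatorname E\|D(M(x))\|_2^2.\tag{1}$$
Equality holds when the second moment does not depend on $x$, as it does not for Vinterbo's randomizers or ours. Let $c^*$ be the infimum of $c$ over all $(\alpha,k)$-private randomizers and their decoders.

Call $f>0$ *admissible* if $f(x)\le e^\alpha f(x')$ whenever $|x\oplus x'|\le k$. Let $\Lambda$ be the convex hull of the vectors $(\hat f(S)^2/\langle f\rangle^2)_S$ over admissible $f$. It is compact.

**Proposition 3.1.**

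a. *We have $c^*=\min_{\lambda\in\Lambda}2^{-n}\sum_S\lambda_S^{-1}$. This value is attained, with equality in (1) for every $\pi$.*

b. *Let $\mathcal R_m$ be the infimum of $\sup_\pi\operatorname E\|\hat\pi-\pi\|_2^2$ over all estimators and all surveys of $m$ respondents, each using once a finite-output $(\alpha,k)$-private randomizer that may depend on earlier responses. Then $m\mathcal R_m\to c^*-2^{-n}$ as $m\to\infty$.*

## 4 Bitwise Dependent Randomizers

### 4.1 Tagged and Flattened Randomizers

Let $U$ consist of $n$ independent Bernoulli bits with success probability $t/(1+t)$. The best private iterated bisymmetric randomizer outputs $x\oplus U$. Let $V$ be independent of $U$, with $P(V=v)=(1-t)t^v$ for $v\ge0$. The *tagged randomizer* outputs
$$(Y,J)=\big(x\oplus U,\ (|U|+V)\bmod4\big).$$
Its decoder uses an iterated Kronecker product of a complex bisymmetric matrix:
$$K=\left[\frac1{1+t}\begin{pmatrix}1&it\\it&1\end{pmatrix}\right]^{\otimes n},\qquad K^{-1}=\left[\frac{1+t}{1+t^2}\begin{pmatrix}1&-it\\-it&1\end{pmatrix}\right]^{\otimes n}.$$
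The matrix $K$ is a multiple of a unitary matrix, so inverting it amplifies noise equally in all directions. This is the source of the gain.

**Theorem 4.1.** *If $4\mid k$, the tagged randomizer is $(\alpha,k)$-private. The map*
$$D(y,j)=\operatorname{Re}\left(\frac{1-it}{1-t}\,i^jK^{-1}\delta_y\right)$$
*is a decoder, and equality holds in (1) with*
$$c=\frac{(1+\kappa)^n\left(1+(1-\kappa)^{n+1}\right)}{2(1-\kappa)}.$$

For general $k$, fix an integer radius $R\ge0$ and let $\xi:\mathbb B^n\to\mathbb B$ be a uniformly random affine function modulo 2. The *flattened randomizer* outputs $(\xi,x\oplus U)$, where $U$ is now drawn with probability proportional to
$$f_\xi(u)=\begin{cases}t^{|u|-R}&\text{if }|u|>R,\\ e^{-\alpha\xi(u)}&\text{if }|u|\le R.\end{cases}$$

**Proposition 4.2.** *The flattened randomizer is $(\alpha,k)$-private. For a suitable radius and decoder,*
$$c\le\frac{14\sqrt{1+n\epsilon^2}}{(1-e^{-\alpha})^2}\,(1+\kappa)^n.$$
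*For $k=1$ and fixed $\alpha$, a variant has $c\le5.02\sqrt n\,(1+\kappa)^n/\sinh\alpha$ for all large $n$.*

### 4.2 A Simple Algorithm

Given tagged responses $(Y_l,J_l)$ for $l=1,\dots,m$,

1. form the complex histogram $h_y=\sum_{l:Y_l=y}i^{J_l}$, and
2. return $\hat\pi=m^{-1}\operatorname{Re}\left(\frac{1-it}{1-t}K^{-1}h\right)$.

Applying the Kronecker factors one at a time, as in the fast Walsh–Hadamard transform, performs step 2 in $O(n2^n)$ arithmetic operations. The strings $Y_l$ are ordinary randomized responses, so Vinterbo's estimators for marginals can still be applied to them.

### 4.3 Privacy Considerations

We now show that privacy permits nothing substantially better. Almost all sets $S$ have size near $n/2$. By Proposition 3.1, it is therefore enough to bound the Fourier weight that an admissible function can place on such sets. Let $\Pi_\beta$ be the orthogonal projection onto the span of the $\chi_S$ with $S$ in
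$$\mathcal M_\beta=\{S\ne\emptyset:|a_S|\le\beta\}.$$

A *height* is a function $H:\mathbb B^n\to\mathbb Z$ with $|H(x)-H(x')|\le|x\oplus x'|$. With a height we associate $F=t^H$ and the *staircase* $f=\varphi(H)$, where $\varphi(h)=t^{k\lfloor h/k\rfloor}$. Thus $F\le f\le e^\alpha F$. Let $p_+(x)$, $p_-(x)$ and $p_0(x)$ be the fractions of neighbors of $x$ at which $H$ is larger, smaller and equal.

**Lemma 4.3.** *Every admissible function is a finite positive combination of staircases.*

**Lemma 4.4.** *For every height, $\|F\|^2\le G\langle F\rangle^2$, and*
$$\sum_S(\kappa-a_S)_+\hat F(S)^2+(1-\kappa)\langle p_0F^2\rangle=\sum_S(a_S-\kappa)_+\hat F(S)^2\le\frac{\tanh\epsilon}{\sqrt{en}}\,G\langle F\rangle^2.$$

On the scale $\sqrt G\langle F\rangle$, the function $F$ is thus an approximate eigenvector of $A$ with eigenvalue $\kappa$. To pass from $F$ to $f$, expand the $k$-periodic function $\varphi(h)t^{-h}$:
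$$\varphi(h)=\sum_{\omega^k=1}b_\omega(t\omega)^h,\qquad b_\omega=\frac1k\sum_{j=0}^{k-1}(t\omega)^{-j}=\frac{e^\alpha-1}{k\left((t\omega)^{-1}-1\right)}.\tag{2}$$
The term $(t\omega)^H$ turns out to be an approximate eigenvector with eigenvalue $\kappa\operatorname{Re}\omega$. This eigenvalue is zero only for $\omega=\pm i$, which explains the role of 4. Define
$$f^\circ=\begin{cases}2\operatorname{Re}\left(b_i(it)^H\right)&\text{if }4\mid k,\\0&\text{otherwise.}\end{cases}$$

**Lemma 4.5.** *For every height and every $\beta>0$,*
$$\|\Pi_\beta(f-f^\circ)\|\lesssim\left(k\beta+\frac{\alpha}{(\epsilon\sqrt n)^{1/2}}\right)\sqrt G\,\langle F\rangle.$$

**Lemma 4.6.** *If $4\mid k$, then uniformly over heights,*
$$\|f^\circ\|^2\le\left(2(1-\kappa)+O(n^{-1/4})\right)G\langle f\rangle^2.$$

These lemmas yield our main result.

**Theorem 4.7.** *Let $\kappa=1/\cosh(\alpha/k)$.*

a. *For every $\alpha_0>0$, uniformly over $0<\alpha\le\alpha_0$ and $1\le k\le n$,*
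$$c^*\asymp\frac{(1+\kappa)^n}{\alpha^2}\,\Gamma,\qquad \Gamma=\begin{cases}\min\{k^2,\ 1+\alpha\sqrt n/k\}&\text{if }4\mid k,\\1+\alpha\sqrt n/k&\text{otherwise.}\end{cases}$$

b. *For fixed $\alpha>0$ and fixed $k$ divisible by 4,*
$$c^*=\left(1+O(n^{-1/4})\right)\frac{(1+\kappa)^n}{2(1-\kappa)}.$$

c. *For $k=1$, fixed $\alpha>0$ and all large $n$,*
$$1.64\le\frac{c^*\sinh\alpha}{\sqrt n\,(1+\kappa)^n}\le5.02.$$

By Proposition 3.1 and its proof, the loss $L=(c^*-s)/(1-s)$ is attained simultaneously for all $\pi$ with $s<1$. At the uniform distribution, no private randomizer and decoder have smaller loss.

## 5 Case Studies

### 5.1 Four Protected Bits: a Randomizer Comparison

For $\alpha=k=4$, the formulas above give the following rounded values of $c$.

| $n$ | Iterated bisymmetric | Subset selection | Tagged |
|---|---|---|---|
| 16 | $1.8\cdot10^7$ | $5.0\cdot10^3$ | $4.2\cdot10^3$ |
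| 24 | $7.7\cdot10^{10}$ | $1.3\cdot10^6$ | $2.3\cdot10^5$ |
| 32 | $3.3\cdot10^{14}$ | $3.3\cdot10^8$ | $1.2\cdot10^7$ |

### 5.2 Protection at Every Distance

Independent flipping gives privacy level $\epsilon d$ at every distance $d$. The tag preserves this when $4\mid d$, but raises the level for a single changed bit to $4\epsilon$. Keeping level $\epsilon d$ for all $d$ is the same as being $(\epsilon,1)$-private. By Theorem 4.7c, the base $1+\kappa$ is still achievable, and the extra cost has order exactly $\sqrt n$.

### 5.3 Many Protected Bits

If $k\ge\alpha\sqrt n$, then $G\le e^{1/4}$ and $1\le\Gamma\le2$, so $c^*\asymp2^n/\alpha^2$. For bounded $\alpha$, protecting this many bits is as costly, up to a constant, as protecting the whole string.

## 6 Conclusion

Allowing arbitrary randomizers lowers the base of the statistical loss from $(1-\kappa)^{-1}$ to $1+\kappa$, and no further. When $4\mid k$, two extra bits and a complex Kronecker product give the asymptotically optimal variance. For other fixed $k$, a factor of order $\sqrt n$ is necessary and sufficient. We have not determined the leading constant in that case, nor the tradeoff when $\alpha$ grows with $n$.

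## A Proofs

**Observation 1.** Let $M$ be $(\alpha,k)$-private and let $w$ be its output law under a uniform input. Let $f_r(x)$ be the density of $M(x)$ with respect to $w$ at the output $r$. For almost every $r$, the function $f_r$ is admissible and $\langle f_r\rangle=1$. Hence $\lambda_S(M)=\int\hat f_r(S)^2\,dw(r)$ defines a point of $\Lambda$.

### Proof of Proposition 3.1

(a) Given a decoder, put $g_S(r)=\sum_zD(r)_z\chi_S(z)$. Then $\|D\|_2^2=2^{-n}\sum_Sg_S^2$, and unbiasedness is equivalent to $\operatorname Eg_S(M(x))=\chi_S(x)$ for all $S$ and $x$. Multiplying by $\chi_S(x)$ and averaging over $x$ gives $\int g_S(r)\hat f_r(S)\,dw=1$. By Cauchy–Schwarz,
$$c\ge\int\|D\|_2^2\,dw\ge2^{-n}\sum_S\lambda_S(M)^{-1}.$$

Conversely, let $\lambda_S=\sum_jw_j\hat f_j(S)^2>0$ be a finite convex combination, with $f_j$ admissible and $\langle f_j\rangle=1$. Draw $j$ with probability $w_j$, draw $u$ with probability $2^{-n}f_j(u)$, and output $(j,y)=(j,x\oplus u)$. This is private. The choice
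$$g_S(j,y)=\hat f_j(S)\chi_S(y)/\lambda_S\tag{3}$$
has mean $\chi_S(x)$ and second moment $1/\lambda_S$ for every $x$. The minimum over $\Lambda$ exists by compactness and lower semicontinuity. It is finite because $f(x)=t^{|x|}$ gives $\lambda_S=\rho^{2|S|}$.

(b) The upper bound follows from (a) and $s\ge2^{-n}$. For the lower bound, fix $0<\eta<1$ and let $\pi_\theta=2^{-n}(1+\sum_{S\ne\emptyset}\theta_S\chi_S)$. Give the $\theta_S$ independent squared-cosine priors on $[-\eta2^{-n},\eta2^{-n}]$, vanishing at the endpoints, with Fisher information $I_0<\infty$.

Given earlier responses, respondent $l$ uses some randomizer $M_l$ and outputs $r$ with probability $w(r)(1+\sum_S\theta_S\hat f_r(S))$. Since $|\hat f_r(S)|\le1$, the conditional Fisher information about $\theta_S$ is at most $\lambda_S(M_l)/(1-\eta)$. By the chain rule, the total information $I_S$ satisfies $\operatorname EI_S\le m\bar\lambda_S/(1-\eta)$, where $\bar\lambda=m^{-1}\sum_l\operatorname E\lambda(M_l)\in\Lambda$.

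The van Trees inequality (Gill and Levit 1995) bounds the Bayes squared error of any estimator of a scalar parameter below by $1/(\operatorname EI+I_0)$, where $I$ is the Fisher information in the data. Apply it to $\sum_x\hat\pi_x\chi_S(x)$ conditionally on the other parameters. Jensen's inequality and Parseval's identity then give
$$m\operatorname E\|\hat\pi-\pi_\theta\|_2^2\ge2^{-n}\sum_{S\ne\emptyset}\left(\frac{\bar\lambda_S}{1-\eta}+\frac{I_0}m\right)^{-1}.$$
As $\Lambda$ is compact and $\lambda_\emptyset=1$, passing to convergent subsequences gives $\liminf m\mathcal R_m\ge(1-\eta)(c^*-2^{-n})$. Let $\eta\to0$. $\square$

### Proof of Theorem 4.1

With $d=|x\oplus y|$, the probability of $(y,j)$ is a constant times $t^{g(d)}$, where $g(d)$ is the least integer that is at least $d$ and congruent to $j$ modulo 4. The function $g$ is nondecreasing, and $g(d+k)=g(d)+k$ because $4\mid k$. Changing at most $k$ input bits therefore changes the probability by a factor of at most $t^{-k}=e^\alpha$.

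We have $\operatorname E(i^{|U|}\delta_{x\oplus U})=K\delta_x$ and $\operatorname Ei^V=(1-t)/(1-it)$. By independence, $D$ is a decoder.

Write $D=\operatorname{Re}Z$, where $Z$ is the complex vector in the statement, and let $\gamma=(1-t^2)/(1+t^2)$. The product form of $K^{-1}$ gives
$$\sum_z|Z_z|^2=\frac{(1+\kappa)^n}{1-\kappa},\qquad \operatorname{Re}\sum_zZ_z^2=(-1)^j\gamma^{n+1}\frac{(1+\kappa)^n}{1-\kappa}.$$
The quantity $\|D\|_2^2$ is the average of these two. Finally, $\operatorname E(-1)^J=\rho^{n+1}$ for every input, and $\gamma\rho=1-\kappa$. $\square$

### Proof of Proposition 4.2

Take two strings at distance at most $k$. If both have weight above $R$, the ratio of their $f_\xi$-values is at most $t^{-k}$. Otherwise both values lie in $[e^{-\alpha},1]$. So $f_\xi$ is admissible and the randomizer is private.

Use the decoder (3), with $\lambda_S=\operatorname E_\xi\big(\hat f_\xi(S)^2/\langle f_\xi\rangle^2\big)$, so that $c\le\max_S\lambda_S^{-1}$. The bits $\xi(u)$ are uniform and pairwise independent, and $f_\xi(u)\le t^{|u|-R}$. Hence
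$$\operatorname{Var}_\xi\hat f_\xi(S)=\frac{(1-e^{-\alpha})^2}{4^{n+1}}\sum_{j\le R}\binom nj,\qquad \langle f_\xi\rangle\le2^{-n}t^{-R}(1+t)^n.$$
Let $N$ be binomial with parameters $n$ and $t^2/(1+t^2)$. Let $V'$ be independent of $N$, with $P(V'=v)=(1-t^2)t^{2v}$. Then for every $S$,
$$\lambda_S\ge\frac{(1-e^{-\alpha})^2}{4(1+\kappa)^n}\sum_{j\le R}t^{2(R-j)}P(N=j)=\frac{(1-e^{-\alpha})^2}{4(1+\kappa)^n}\cdot\frac{P(N+V'=R)}{1-t^2}.$$

Choose $R$ to be a mode of $N+V'$, with probability $p$. Adding an independent uniform variable on $[0,1]$ gives a density bounded by $p$, and such a density has variance at least $1/(12p^2)$. Since $\operatorname{Var}N=n\kappa^2/4$ and $\operatorname{Var}V'=t^2/(1-t^2)^2$,
$$\frac{(1-t^2)^2}{p^2}\le(1-t^2)^2(1+3n\kappa^2)+12t^2\le12(1+n\epsilon^2).$$
The first bound follows from $4\sqrt{12}<14$.

For $k=1$, redefine $f_\xi(u)$ for $|u|\le R$ to be $t^{2\xi(u)}$ if $R-|u|$ is even, and $t$ if it is odd. Neighboring values then have ratio $t^{\pm1}$, and the same computation gives
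$$\lambda_S\ge\frac{(1-t^2)^2}{4(1+\kappa)^n}\sum_{j\ge0}t^{4j}P(N=R-2j).$$
Take $R=\lfloor\operatorname EN\rfloor$. By Stirling's formula, $\sqrt n\,P(N=R-2j)\to2\phi_0/\kappa$ for each $j$, where $\phi_0=0.3989\ldots$ is the standard normal density at zero. Fatou's lemma gives
$$\liminf_n\sqrt n\,(1+\kappa)^n\min_S\lambda_S\ge\frac{(1-t^2)^2}{4(1-t^4)}\cdot\frac{2\phi_0}{\kappa}=\frac{\phi_0}2\sinh\alpha,$$
and $2/\phi_0<5.02$. $\square$

### Proof of Lemma 4.3

Write an admissible function as $e^{-\alpha g}$. For uniform $u\in[0,1]$, the fractional part of $g(x)+u$ is uniform, so
$$e^{-\alpha g}=\frac\alpha{e^\alpha-1}\int_0^1e^{\alpha u}e^{-\alpha\lfloor g+u\rfloor}\,du.$$
Only finitely many functions $h=\lfloor g+u\rfloor$ occur. Each changes by at most 1 over distance $k$, and so by at most $\lceil d/k\rceil$ over distance $d$. Define
$$H(x)=\min_y\big(kh(y)+k-1+|x\oplus y|\big).$$
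This is a height. Taking $y=x$ gives $H\le kh+k-1$, and $d+k-1\ge k\lceil d/k\rceil$ gives $H\ge kh$. Thus $e^{-\alpha h}=\varphi(H)$. $\square$

### Proof of Lemma 4.4

We first show that for $0\le\gamma\le1$ and any positive $F$ whose neighboring values have ratio in $[t,1/t]$,
$$Q_n(F):=\sum_S\gamma^{|S|}\hat F(S)^2\le(1+\gamma\rho^2)^n\langle F\rangle^2.\tag{4}$$
The quadratic form $Q_n$ has the nonnegative kernel $\prod_j(1+\gamma(-1)^{x_j+y_j})$. Write $F=F_++(-1)^{x_n}F_-$, where $F_\pm$ depend on the first $n-1$ bits. Then $|F_-|\le\rho F_+$, so
$$Q_n(F)=Q_{n-1}(F_+)+\gamma Q_{n-1}(F_-)\le(1+\gamma\rho^2)Q_{n-1}(F_+).$$
The function $F_+$ has the same mean as $F$ and satisfies the same ratio condition. Induction proves (4), and $\gamma=1$ gives the first claim.

Put $\sigma=\rho^2/(1+\rho^2)=(1-\kappa)/2$ and $v=\sigma(1-\sigma)=\frac14\tanh^2\epsilon$. Taking $\gamma=e^{-\theta}$ in (4), with $\theta>0$, gives
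$$\sum_Se^{\theta(n\sigma-|S|)}\hat F(S)^2\le\left[e^{\theta\sigma}(1-\sigma+\sigma e^{-\theta})\right]^nG\langle F\rangle^2\le e^{nv\theta^2/2}G\langle F\rangle^2.$$
For the last step, the logarithm of the bracket and its derivative vanish at zero. Its second derivative is $p(1-p)$ for some $p\le\sigma<1/2$, and so is at most $v$.

Now use $a_S-\kappa=2(n\sigma-|S|)/n$ and $z_+\le e^{\theta z-1}/\theta$, with $\theta=(nv)^{-1/2}$. This gives
$$\sum_S(a_S-\kappa)_+\hat F(S)^2\le2\sqrt{\frac v{en}}\,G\langle F\rangle^2,$$
which is the stated inequality.

Finally, for uniform $x$ and a uniform neighbor $x'$,
$$\sum_S(a_S-\kappa)\hat F(S)^2=\operatorname E\left(F(x)F(x')-\frac\kappa2\left(F(x)^2+F(x')^2\right)\right).$$
The integrand vanishes if $H(x')=H(x)\pm1$, and equals $(1-\kappa)F(x)^2$ otherwise. This proves the identity. $\square$

### Proof of Lemma 4.5

*Step 1: neighbor fractions.* Put
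$$\Delta=(\epsilon\sqrt n)^{-1/2}\sqrt G\,\langle F\rangle,\qquad \bar p_+=\frac1{1+t^2},\qquad \bar p_-=\frac{t^2}{1+t^2}.$$
The right side of the second bound in Lemma 4.4 is at most $\epsilon^2\Delta^2$. Since $|a_S-\kappa|\le2$ and $p_0^2\le p_0$, that lemma gives
$$\|AF-\kappa F\|\le2\epsilon\Delta,\qquad \|p_0F\|\le\frac{\epsilon\Delta}{\sqrt{1-\kappa}}\lesssim\Delta.$$
Pointwise,
$$\frac{AF-\kappa F}F=tp_++t^{-1}p_-+p_0-\kappa=(t^{-1}-t)(p_--\bar p_-)+(1-t)p_0.$$
As $t^{-1}-t\ge2\epsilon$ and $1-t\le\epsilon$, we get $\|(p_--\bar p_-)F\|\lesssim\Delta$. The same bound holds for $p_+-\bar p_+=-(p_--\bar p_-)-p_0$.

For any $\psi:\mathbb Z\to\mathbb R$,
$$A(\psi(H))-\sum_\pm\bar p_\pm\psi(H\pm1)=\sum_\pm(p_\pm-\bar p_\pm)\big(\psi(H\pm1)-\psi(H)\big).$$
Consequently, if $|\psi(h\pm1)-\psi(h)|\le\ell t^h$ for all $h$, then
$$\Big\|A(\psi(H))-\sum_\pm\bar p_\pm\psi(H\pm1)\Big\|\lesssim\ell\Delta.\tag{5}$$

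*Step 2: choosing $\psi$.* Let $\Omega$ be the set of $k$th roots of unity other than $\pm i$, and define the real functions
$$\psi(h)=\sum_{\omega\in\Omega}\frac{b_\omega(t\omega)^h}{\kappa\operatorname{Re}\omega},\qquad \tau(h)=\frac1k\sum_{\omega\in\Omega}\frac{\omega^h}{\operatorname{Re}\omega}.$$
Since $\bar p_+t\omega+\bar p_-(t\omega)^{-1}=\kappa\operatorname{Re}\omega$, equation (2) gives
$$\sum_\pm\bar p_\pm\psi(H\pm1)=f-f^\circ,\qquad \psi(h)-\psi(h-1)=-\frac{e^\alpha-1}\kappa\,t^h\tau(h).$$

We claim that $|\tau|\le24$. We have $\tau(h+1)+\tau(h-1)=\frac2k\sum_{\omega\in\Omega}\omega^h$. The sum of $\omega^h$ over all $k$th roots is $k$ if $k\mid h$ and zero otherwise, and $\Omega$ omits at most two roots. So the values $|\tau(h+1)+\tau(h-1)|$ sum to at most 6 over a period of length $k$. The sequence $(-1)^j\tau(h+2j)$, $0\le j<2k$, therefore has total variation at most 24. It sums to zero, because $-\omega^2\ne1$ and $(-\omega^2)^{2k}=1$ for $\omega\in\Omega$. The claim follows.

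Thus (5) applies with $\ell\lesssim\alpha$. Since $\psi(h)\to0$ as $h\to\infty$, summing differences also gives $|\psi(h)|\lesssim\alpha t^h/(1-t)\lesssim kt^h$.

*Step 3: projection.* The operator $\Pi_\beta A$ has norm at most $\beta$. Hence
$$\|\Pi_\beta(f-f^\circ)\|\le\beta\|\psi(H)\|+\|A(\psi(H))-(f-f^\circ)\|\lesssim k\beta\|F\|+\alpha\Delta,$$
and $\|F\|\le\sqrt G\langle F\rangle$. $\square$

### Proof of Lemma 4.6

*Step 1: reduction.* We have
$$\|f^\circ\|^2=2|b_i|^2\|F\|^2+2\operatorname{Re}(b_i^2)\langle FF'\rangle,\qquad F'=(-t)^H.$$
By (5) with $\psi(h)=(\pm t)^h$, both $\|AF-\kappa F\|$ and $\|AF'+\kappa F'\|$ are $O(\Delta)$. Since $A$ is self-adjoint,
$$2\kappa\langle FF'\rangle=\langle F(AF'+\kappa F')\rangle-\langle(AF-\kappa F)F'\rangle=O(n^{-1/4})\,G\langle F\rangle^2.$$
Also, $|b_i|^2=(1-\kappa)b_1^2$ by (2), and $\langle F\rangle\le\langle f\rangle$. It therefore suffices to prove
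$$b_1\|F\|/\sqrt G\le\langle f\rangle+O(n^{-1/2})\langle F\rangle.\tag{6}$$

*Step 2: martingales.* For a prefix $v\in\mathbb B^l$, let $\langle\cdot\rangle_v$ denote the average over its extensions. For $\omega^k=1$, put
$$\mu_v=\langle F\rangle_v,\qquad y_v=\frac{\langle F^2\rangle_v^{1/2}}{(1+\rho^2)^{(n-l)/2}\mu_v},\qquad \zeta_v^\omega=\frac{\langle(t\omega)^H\rangle_v}{\mu_v}.$$
Then $|\zeta_v^\omega|\le1$, and $0<y_v\le1$ by (4) applied to the subcube.

Draw a string with probability proportional to $F$ and reveal it bit by bit. The step from $v$ to $vj$ has probability $w_j=\mu_{vj}/(2\mu_v)\ge t/(1+t)$. Each $\zeta^\omega$ is a martingale, and
$$y_v^2=(1+\kappa)\left(w_0^2y_{v0}^2+w_1^2y_{v1}^2\right).\tag{7}$$
The ratio of $w_0y_{v0}$ to $w_1y_{v1}$ is $(\langle F^2\rangle_{v0}/\langle F^2\rangle_{v1})^{1/2}$, which lies in $[t,1/t]$. Positive numbers $p,p'$ with such a ratio satisfy $(1+\kappa)(p^2+p'^2)\le(p+p')^2$. So $y$ is a nonnegative submartingale.

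For each of these processes, an expected squared increment is at most the corresponding increase in the second moment. The expected squared increments therefore sum to at most 1. Let
$$\eta_v=\max_{j\in\mathbb B}\Big(|y_{vj}-y_v|+\sum_\omega|\zeta_{vj}^\omega-\zeta_v^\omega|\Big).$$
Since $w_j\ge t/(1+t)$, the sum of $\operatorname E\eta_v^2$ over the lengths $l<n$ is $O(1)$. Fix a length at which $\operatorname E\eta_v=O(n^{-1/2})$.

*Step 3: $y_v|\zeta_v^\omega|=O(\eta_v)$ for $\omega\ne1$.* Label the two children of $v$ so that $q=\mu_{v1}/\mu_{v0}\in[t,1]$, and put $b=(1-q)/(1+q)$. Then $\rho-b\ge(q-t)/2$, so
$$(1+\kappa)(w_0^2+w_1^2)=\frac{1+b^2}{1+\rho^2}\le1-\frac{\rho(q-t)}4.$$
By (7), $y_v\le(1-\rho(q-t)/8)(y_v+\eta_v)$. Hence
$$y_v(q-t)\le8\eta_v/\rho.\tag{8}$$

For a suffix $z$, write $H_j=H(vjz)$. Either $H_1=H_0+1$ or $H_1\le H_0$. In both cases,
$$\left|(t\omega)^{H_1}-(t\omega)^{H_0+1}\right|\le\frac2{1-t}\left(t^{H_1}-t^{H_0+1}\right).$$
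Averaging over $z$ and dividing by $\mu_{v0}$ gives $|q\zeta_{v1}^\omega-t\omega\zeta_{v0}^\omega|\le2(q-t)/(1-t)$. Therefore
$$t\,|1-\omega|\,|\zeta_v^\omega|\le\left(\frac2{1-t}+1\right)(q-t)+2\eta_v.$$
Multiplying by $y_v\le1$ and using (8) proves the claim.

*Step 4: conclusion.* By (2), $\sum_\omega b_\omega\zeta_v^\omega=\langle f\rangle_v/\mu_v$, which is positive. Using $y_v\le1$, $\zeta_v^1=1$, Step 3 and the submartingale property,
$$\frac{\langle f\rangle}{\langle F\rangle}=\operatorname E\sum_\omega b_\omega\zeta_v^\omega\ge\operatorname E\Big(y_v\sum_\omega b_\omega\zeta_v^\omega\Big)\ge b_1\operatorname Ey_v-O(n^{-1/2})\ge\frac{b_1\|F\|}{\sqrt G\langle F\rangle}-O(n^{-1/2}).$$
This is (6). $\square$

### Proof of Theorem 4.7

The upper bounds follow from Theorem 4.1 and Proposition 4.2, using $(1-\kappa)^{-1}\lesssim k^2/\alpha^2$ and $1-e^{-\alpha}\asymp\alpha$.

For the lower bounds, let $W_\beta$ be the supremum of $\|\Pi_\beta f\|^2/(G\langle f\rangle^2)$ over staircases. By Lemma 4.3 and the triangle inequality, $W_\beta$ bounds this ratio for all admissible functions. So every $\lambda\in\Lambda$ satisfies $\sum_{S\in\mathcal M_\beta}\lambda_S\le GW_\beta$. Proposition 3.1 and Cauchy–Schwarz give
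$$c^*\ge\left(\frac{|\mathcal M_\beta|}{2^n}\right)^2\frac{(1+\kappa)^n}{W_\beta}.\tag{9}$$
By Chebyshev's inequality, $|\mathcal M_\beta|/2^n\ge1-(n\beta^2)^{-1}-2^{-n}$.

(a) Take $\beta=2/\sqrt n$, so that $|\mathcal M_\beta|\ge2^n/4$. It suffices to show $W_\beta\lesssim\alpha^2/\Gamma$.

Suppose first that $\epsilon\sqrt n\le1$, so that $\Gamma\le2$. Every $S\in\mathcal M_\beta$ has $|S|\ge\max\{1,n/2-\sqrt n\}\ge n/16$. For a staircase $f$, a uniform $x$ and a uniform neighbor $x'$,
$$\|\Pi_\beta f\|^2\le\frac{16}n\sum_S|S|\hat f(S)^2=4\operatorname E(f(x)-f(x'))^2\le4(e^\alpha-1)^2\|f\|^2.$$
Since $\|f\|^2\le e^{2\alpha}\|F\|^2\le e^{2\alpha}G\langle f\rangle^2$, we get $W_\beta\lesssim\alpha^2$.

Suppose next that $\epsilon\sqrt n>1$. Then $k\beta=2\alpha/(\epsilon\sqrt n)\le2\alpha(\epsilon\sqrt n)^{-1/2}$, and Lemma 4.5 gives
$$\|\Pi_\beta(f-f^\circ)\|^2\lesssim\frac{\alpha^2}{\epsilon\sqrt n}\,G\langle f\rangle^2.$$
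If $4\nmid k$, then $f^\circ=0$. If $4\mid k$, then $|f^\circ|\le2(e^\alpha-1)F/k$ by (2), so $\|f^\circ\|^2\lesssim\alpha^2k^{-2}G\langle f\rangle^2$. In both cases $W_\beta\lesssim\alpha^2/\Gamma$.

(b) Take $\beta=n^{-1/4}$, so that $|\mathcal M_\beta|/2^n=1-O(n^{-1/2})$. Lemmas 4.5 and 4.6 give $W_\beta\le2(1-\kappa)+O(n^{-1/4})$, and (9) gives the claim.

(c) For $k=1$ we have $f=F$. With $\beta=n^{-1/4}<\kappa$, Lemma 4.4 gives $(\kappa-\beta)W_\beta\le\tanh(\alpha)/\sqrt{en}$. By (9),
$$c^*\ge(1-o(1))\frac{\sqrt{en}}{\sinh\alpha}(1+\kappa)^n,$$
and $\sqrt e>1.64$. $\square$
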